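# Sharp Minimax Bounds for Realizable Transductive Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transductive learner receives $m$ labeled examples and $u$ unlabeled ones, and is judged only on the latter. For realizable classes of VC dimension $d$ and $u\ge m$, the best test error achievable with probability $1-\delta$ is known to have order $(d+\log(1/\delta))/m$. We determine it up to a factor $1+o(1)$, in the worst case over classes, when $1\ll d+\log(1/\delta)\ll m$. For sampling without replacement, our formula also covers $u<m$. The answer changes when all inputs are distinct: a phase transition then appears at $\delta=(d/m)^d$, beyond which the failure probability decays twice as fast. Supervised learners cannot attain this faster decay. Unlabeled test points can therefore reduce the worst-case error by a factor approaching two, with no assumption linking inputs to labels.

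## 1 Introduction

In transductive learning (Vapnik, 1998), the inputs to be classified are available during training. How much is this knowledge worth? Tolstikhin and Lopez-Paz (2016) showed that it does not change the order of the minimax error. Their main theorem treats $u\ge m$ and says that, under mild size conditions, every learner can be forced to have test error at least $\epsilon$ with probability $e^{-32m\epsilon}/150$, and with probability $1/16$ if $m\le d/(24\epsilon)$. Upper bounds of the same order are now known. Any remaining benefit of the test inputs must therefore lie in the constants.

This paper finds the constants. We prove two finite-sample upper bounds that hold for every VC class, and lower bounds that match them asymptotically. The first upper bound is sharp when inputs may repeat. When they are distinct, the sharp answer is the smaller of the two. Table 1 summarizes the results, with $\tau=\log(1/\delta)$ and $\kappa=\log(1+m/u)$.

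| Regime | Lower bound of 2016 | Arbitrary inputs | Distinct inputs |
|---|---|---|---|
| $\tau\ll d$ | $d/(24m)$ | $d/m$ | $d/m$ |
| $\tau\asymp d$ | $\Omega(d/m)$ | $k_1/u$ | $k_1/u$ |
| $d\ll\tau\le d\log(m/d)$ | $\tau/(32m)$ | $\tau/(u\kappa)$ | $\tau/(u\kappa)$ |
| $\tau\ge d\log(m/d)$ | $\tau/(32m)$ | $\tau/(u\kappa)$ | $(\tau+d\log(m/d))/(2u\kappa)$ |

*Table 1: Minimax test error for $u\ge m$, $\delta<1/16$ and $1\ll d+\tau\ll m$. The last two columns are exact up to $1+o(1)$ by Theorem 1. The number $k_1$ is defined in Section 3.*

Section 2 fixes the setting and discusses earlier work. Section 3 states the results, Section 4 draws their consequences, and Section 5 lists open questions. Full proofs are in the appendices.

## 2 Formal problem definition and assumptions

Let $\mathcal H$ be a class of binary classifiers and let $N=m+u$. A learner sees a labeled training set of size $m$ and the inputs of a test set of size $u$, and returns a classifier. We study Vapnik's two settings.

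- **Setting I (TLSI).** A fixed population of $N$ labeled examples is put in uniformly random order, and the first $m$ form the training set.
- **Setting II (TLSII).** All $N$ examples are drawn independently from an unknown distribution.

It is convenient to count mistakes, so that test error $\epsilon$ corresponds to $k=\epsilon u$. For $\bullet\in\{\mathrm I,\mathrm{II}\}$, define
$$\mathcal M^\bullet_k(\mathcal H)=\inf_{\text{learner}}\ \sup_{\text{problem}}\ \mathbb P\{\text{at least }k\text{ test mistakes}\}.$$
The superscripts $\mathrm I^\circ$ and $\mathrm{II}^\circ$ restrict the supremum to problems whose $N$ inputs are almost surely distinct. The superscript $\mathrm{SL}^\circ$ denotes $\mathrm{II}^\circ$ with supervised learners, which do not see the test inputs. An iid sample is a uniformly random ordering of its own multiset, so
$$\mathcal M_k^{\mathrm{II}^\circ}\le\mathcal M_k^{\mathrm I^\circ}\le\mathcal M_k^{\mathrm I},\qquad \mathcal M_k^{\mathrm{II}^\circ}\le\mathcal M_k^{\mathrm{II}}\le\mathcal M_k^{\mathrm I},\qquad \mathcal M_k^{\mathrm{II}^\circ}\le\mathcal M_k^{\mathrm{SL}^\circ}.\tag{1}$$
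The *minimax number of mistakes* at confidence $1-\delta$ is
$$k^\bullet=\inf\{k>0:\ \mathcal M_k^\bullet(\mathcal H)\le\delta\text{ for every }\mathcal H\text{ of VC dimension at most }d\}.$$

**Assumptions.** Throughout, $d\ge1$ and the labels are given by a member of $\mathcal H$. Learners may randomize and may return classifiers outside $\mathcal H$; Section 4.1 treats proper learners. In TLSII we assume that the trace of $\mathcal H$ on a sample is a measurable function of the sample. Logarithms are natural. We write
$$p=m/N,\qquad q=u/N,\qquad \kappa=\log(1/q),\qquad\tau=\log(1/\delta),$$
and often use $p\le\kappa\le m/u$. The notation $a\sim b$ means $a/b\to1$.

### 2.1 Prior art

Tolstikhin and Lopez-Paz (2016) matched their lower bounds up to constants in TLSII, using the learner of Hanneke (2016), and left a $\log N$ gap in TLSI. Yang (2026a, Appendix D) removed the logarithm by simulating an iid sample for an optimal PAC learner. Yang (2026b) bounds the error of empirical risk minimization by $O((d\log(em/d)+\tau)/m)$. These results do not identify leading constants.

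In expectation, the one-inclusion algorithm has error at most $d/(m+1)$ (Haussler, Littlestone and Warmuth, 1994), and this constant is asymptotically optimal for inductive prediction (Li, Long and Srinivasan, 2001). However, the algorithm can have poor tails (Aden-Ali et al., 2023). Sharp tails resembling our first bound are known for the more structured setting of convex programs (Campi and Garatti, 2008).

Kääriäinen (2005) used unlabeled data to choose a central member of the version space, and our second learner follows the same intuition. Göpfert et al. (2019) study gains from unlabeled data under restrictions on the distribution. We know of no earlier result locating the phase transition in Table 1.

Our proofs borrow two main ideas. The first is the weighted one-inclusion density bound from Haussler's (1995) packing argument. Its unweighted form was recently used to differentiate the expected number of patterns on a random set (arXiv:2612.37345), a calculation that Appendix A extends to exponential losses. The second is Simon's (2015) idea of applying a VC bound inside the error region of an earlier hypothesis.

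## 3 Main results

Put $k_0=du/m$. Define $J(k)=0$ for $k\le k_0$, and
$$J(k)=k\log\frac{k}{k_0}-(k+d)\log\frac{k+d}{k_0+d}\qquad\text{for }k>k_0 .$$
This is the Chernoff exponent for the number of failures before the $d$th success in Bernoulli($p$) trials. Define $k_1>k_0$ and $k_2$ by
$$J(k_1)=\tau,\qquad k_2=\frac{\tau+d\log(m/d)}{2\kappa}.$$

**Theorem 1.** *Consider any sequence of parameters $(m,u,d,\delta)$ with $\delta\le1/2$ and*
$$d+\tau\to\infty,\qquad k_1\to\infty,\qquad k_1/u\to0.\tag{2}$$

1. *Whatever the ratio $u/m$, we have $k^{\mathrm I}\sim k_1$. If $u\ge m$, then also $k^{\mathrm{II}}\sim k_1$.*
2. *If $u\ge m$, then $k^{\mathrm I^\circ}\sim k^{\mathrm{II}^\circ}\sim\min\{k_1,k_2\}$.*
3. *If $u\ge m$, then $k^{\mathrm{SL}^\circ}\ge(1-o(1))k_1$.*

*For $u\ge m$, condition (2) is equivalent to $d+\tau\to\infty$ and $(d+\tau)/m\to0$.*

**Proof sketch.** The upper bounds follow from Theorems 2 and 3 below. The main lower bound uses a class of many nearly disjoint sets. When $\tau=O(d)$, the learner fails because too few positive examples are seen to identify the target. When $\tau\gg d$, it fails because the target and a second set are both missed by the training sample. Up to the transition, the class is large enough that the second set costs nothing in the exponent. Beyond it, both sets must be paid for. See Appendix C. ∎

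### 3.1 Finite-sample bounds for arbitrary inputs

**Theorem 2.** *Let $\mathcal H$ have VC dimension at most $d$. For all $m,u\ge1$ and $k>0$,*
$$\mathcal M^{\mathrm I}_k(\mathcal H)\le2e^{-J(k)}.$$
*If two members of $\mathcal H$ agree at one point and disagree at another, and $K=\lceil k\rceil<u$, then*
$$\mathcal M^{\mathrm I}_k(\mathcal H)\ge\frac12\exp\Big(-\frac{\kappa K}{1-K/u}\Big).$$

**Proof sketch.** Fix a prior, label each point with probability $r$, and let $W(r,\theta)$ be the Bayes risk for the loss $e^{\theta\cdot\text{mistakes}}$. Optimality of the prediction and the density bound give $\partial_rW+\partial_\theta W/(1-r)\le (d/r)W$, which we integrate. See Appendix A. ∎

### 3.2 A finite-sample bound for distinct inputs

**Theorem 3.** *Let $\mathcal H$ have VC dimension at most $d$, and let $d\le m\le u$. For all $k>0$,*
$$\mathcal M^{\mathrm I^\circ}_k(\mathcal H)\le\Big(\frac md\Big)^d\exp\Big(-2\kappa k+49\,d^{1/14}(\kappa k)^{13/14}\Big).$$

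**Proof sketch.** The full proof is in Appendix B.

*Step 1, change of measure.* We bound the Bayes number of mistakes under any exchangeable sampling law by a relative entropy plus a mutual information.

*Step 2, uncertain labels.* A label with posterior error $a$ contributes $2a(1-a)$ to this bound, whereas the theorem needs $2a$. We recover the difference by showing that highly uncertain labels are rarely sampled.

*Step 3, rounding.* Duality gives a fractional predictor. Because the inputs are distinct, it can be rounded point by point. ∎

## 4 Consequences of main results

### 4.1 The test size affects the price of confidence, but not the price of dimension

Let $u\ge m$ and assume (2). By Theorem 1 and Lemma 6, the minimax error is asymptotic to $d/m$ when $\tau\ll d$, whatever $u$ is. When $\tau\gg d$ it is asymptotic to $\tau/(u\kappa)$, which falls from $\tau/(m\log2)$ at $u=m$ to $\tau/m$ as $u/m\to\infty$.

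The confidence exponent is exact for each individual class of VC dimension $d\ge2$. Theorem 2 and (11) give
$$-\log\mathcal M^{\mathrm I}_{\epsilon u}(\mathcal H)\sim\epsilon u\log(1+m/u)\qquad\text{as }\epsilon\to0,\ m\epsilon/d\to\infty .$$
Under the conditions $u\ge m\ge8(d-1)$ and $\epsilon\le1/32$ of Tolstikhin and Lopez-Paz, we have $K/u\le5/32$ and $\kappa K\le m\epsilon+\log 2$. Theorem 2 then replaces their $e^{-32m\epsilon}/150$ by $e^{-1.2m\epsilon}/5$.

Taking $r=p/2$ in (5) gives the simple upper bound $\mathcal M_k^{\mathrm I}\le2^{d+1}(1+m/(2u))^{-k}$. For $u\ge m$, the test error is therefore at most $(2d+2+3\tau)/m$ with probability $1-\delta$. Returning the member of $\mathcal H$ closest to this prediction on the test inputs gives a proper learner with at most twice that error.

### 4.2 Unlabeled data can halve the worst-case error

Suppose that $u\ge m$, that $m/d\to\infty$, and that inputs are distinct. Let $\delta=(d/m)^{\beta d}$ for a fixed $\beta>1$. Theorem 1 gives
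$$\frac{k^{\mathrm{II}^\circ}}{k^{\mathrm{SL}^\circ}}\le\frac{1+\beta}{2\beta}+o(1).$$
The separation already occurs for one fixed class of VC dimension one, the indicators of the blocks $\{j\}\times[0,1]$ in $\mathbb N\times[0,1]$. When $\log m\ll\tau\ll m$, supervised learners need error $(1-o(1))\tau/(u\kappa)$ on this class (Appendix C.3), while a transductive learner asymptotically achieves half of that.

Repeated inputs remove this gain. A classifier must give all copies of an input the same label, so it cannot split an uncertain region between two hypotheses.

## 5 Conclusion

We found the asymptotically exact minimax error of realizable transduction, and showed that for distinct inputs it changes form at $\delta=(d/m)^d$. Our learners come from the minimax theorem, and we make no claim about their efficiency.

Two questions remain. What is the exact constant when both $d$ and $\delta$ stay fixed? And what replaces $k_2$ when $u\ll m$?

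## References

- I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy. The one-inclusion graph algorithm is not always optimal. *COLT*, 2023.
- M. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.*, 2008.
- C. Göpfert, S. Ben-David, O. Bousquet, S. Gelly, I. Tolstikhin and R. Urner. When can unlabeled data improve the learning rate? *COLT*, 2019.
- S. Hanneke. The optimal sample complexity of PAC learning. *JMLR*, 2016.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
- D. Haussler, N. Littlestone and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Inform. and Comput.*, 1994.
- M. Kääriäinen. Generalization error bounds using unlabeled data. *COLT*, 2005.
- Y. Li, P. Long and A. Srinivasan. The one-inclusion graph algorithm is near-optimal for the prediction model of learning. *IEEE Trans. Inform. Theory*, 2001.
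- *Shattering, stars, and thresholds.* arXiv:2612.37345, 2026.
- H. Simon. An almost optimal PAC algorithm. *COLT*, 2015.
- I. Tolstikhin and D. Lopez-Paz. Minimax lower bounds for realizable transductive classification. arXiv:1602.03027, 2016.
- V. Vapnik. *Statistical Learning Theory.* Wiley, 1998.
- Y. Yang. Improved generalization bounds for transductive learning by transductive local complexity and its applications. arXiv:2309.16858, revised version, 2026a.
- Y. Yang. Even sharper bounds for transductive learning and its applications. arXiv:2609.28459, 2026b.

## Appendix A. Proofs for arbitrary inputs

We begin with a reduction that Appendix B also uses. The learner numbers its $N$ examples by a uniformly random permutation. The set $S\subseteq[N]$ of training indices is then a uniform $m$-set, independent of the numbered population. Condition on that population. The trace of $\mathcal H$ is a known set $H\subseteq\{0,1\}^N$ of VC dimension at most $d$, and the labels form an unknown $h\in H$.

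This is a finite game. By von Neumann's minimax theorem, it suffices to bound the failure probability when $h$ is drawn from an arbitrary prior $\mu$ known to the learner.

Write $\|\cdot\|$ for the $\ell_1$ norm and $\Pi(S)$ for the partition of $H$ according to the labels on $S$. For $F\subseteq H$, let $F_{ib}=\{h\in F:h_i=b\}$.

### A.1 Two inequalities for the exponential loss

Let $\mathcal Y\supseteq H$ be the set of binary vectors that are constant on each group of equal inputs. For $\theta\ge0$, define
$$w_\theta(F)=\min_{y\in\mathcal Y}\sum_{h\in F}\mu(h)e^{\theta\|h-y\|}.$$
This is a minimum of finitely many analytic functions of $\theta$. It is thus continuous, and differentiable at all but finitely many points of any bounded interval.

Fix a point of differentiability $\theta>0$, a minimizer $y$ and an index $i$. Split the sum as $A_i+B_i$, where $A_i$ collects the terms with $h_i=y_i$. Then $\sum_iB_i=\partial_\theta w_\theta(F)$.

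Let $n$ be the size of the group of $i$, and let $y'$ be $y$ with that group flipped. Optimality of $y$ gives $e^{\theta n}A_i+e^{-\theta n}B_i\ge A_i+B_i$, that is, $e^{-\theta n}B_i\le A_i$. Predicting $y$ on $F_{i,y_i}$ and $y'$ on $F_{i,1-y_i}$ shows that
$$\max_bw_\theta(F_{ib})\le A_i=w_\theta(F)-B_i.\tag{3}$$
In particular, $B_i=0$ if $F\in\Pi(S)$ and $i\in S$.

Next, a subset $G$ of the cube with VC dimension at most $d$ spans at most $d|G|$ cube edges (Haussler, Littlestone and Warmuth, 1994). Identify $\Pi(S)$ with the trace of $H$ on $S$, apply this bound to the level sets $\{F:w_\theta(F)>t\}$, and integrate over $t>0$. We obtain
$$\sum_{i\in S}\ \sum_{F\in\Pi(S\setminus i)}\min_bw_\theta(F_{ib})\le d\sum_{F\in\Pi(S)}w_\theta(F).\tag{4}$$

### A.2 Proof of Theorem 2

Let $S_r$ contain each index independently with probability $r$, and put $W(r,\theta)=\mathbb E\sum_{F\in\Pi(S_r)}w_\theta(F)$. Then $W(r,0)=1$, and
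$$\partial_rW=\frac1{1-r}\,\mathbb E\sum_{i\notin S_r}\sum_{F\in\Pi(S_r)}\Big[\max_bw_\theta(F_{ib})-w_\theta(F)+\min_bw_\theta(F_{ib})\Big].$$
Bound the first two terms by (3). For the third, use (4) and the identity
$$\frac1{1-r}\,\mathbb E\sum_{i\notin S_r}f(S_r,i)=\frac1r\,\mathbb E\sum_{i\in S_r}f(S_r\setminus i,i),$$
valid for any $f$. The result is
$$\partial_rW+\frac{\partial_\theta W}{1-r}\le\frac dr\,W.$$
Fix $r_0\in(0,p]$ and let $\theta(r)=\log\frac{1-r_0}{1-r}$. Then $r^{-d}W(r,\theta(r))$ is nonincreasing on $[r_0,p]$. Hence $W(p,\theta(p))\le(p/r_0)^d$.

The learner draws an integer from the $\mathrm{Bin}(N,p)$ law conditioned to be at most $m$. It keeps a uniform subset of $S$ of that size, and predicts the minimizer in $w_{\theta(p)}(F)$, where $F$ is the set of hypotheses consistent with the kept labels.

A binomial law with integer mean has that mean as a median. The law of the kept set therefore has density at most $2$ with respect to that of $S_p$. By Markov's inequality, the failure probability is at most $2(p/r_0)^de^{-\theta(p)k}$. The upper bound follows from
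$$J(k)=\max_{0<r\le p}\Big[k\log\frac{1-r}q-d\log\frac pr\Big],\tag{5}$$
where the maximum is attained at $r=\min\{p,d/(k+d)\}$.

For the lower bound, take $K$ copies of the point of disagreement and $N-K$ copies of the point of agreement. Choose the target between the two hypotheses by a fair coin. If the training set misses the $K$ copies, the learner misclassifies all of them with probability $1/2$. Lemma 7 with $a=0$ completes the proof. ∎

## Appendix B. Proofs for distinct inputs

Fix $0<\eta<1/16$ and assume $u\ge m$. By Sauer's lemma, the number of patterns of $H$ on $K$ coordinates is at most
$$\sum_{j\le d}\binom Kj\le\eta^{-4d}(1+\eta^4)^K\le\exp(4d/\eta+\eta^4K).\tag{6}$$

### B.1 An information inequality

Let $Q_0$ be the law of $(h,\sigma_1,\dots,\sigma_m)$, where $h\sim\mu$ and the indices $\sigma_t$ are drawn uniformly without replacement, independently of $h$. Let $Q\ll Q_0$ be any law invariant under permutations of $\sigma_1,\dots,\sigma_m$. All expectations in this subsection are under $Q$.

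Put $Z_t=(\sigma_t,h_{\sigma_t})$ and let $\mathcal F_t$ be generated by $Z_1,\dots,Z_t$. Define
$$\pi_t(i,b)=Q(h_i=b\mid\mathcal F_t),\qquad \mathcal E=\mathbb E\sum_i\min_b\pi_m(i,b),\qquad D=\mathrm{KL}(Q\|Q_0),\qquad L=\log|H|.$$

**Lemma 4.** $\ 2(1-12\eta)\kappa\,\mathcal E\le D+L+16d\eta^{-13}$.

**Proof.** Since $2\kappa\mathcal E\le\kappa u\le m$, we may assume $m\ge\eta^{-9}$.

*Step 1, chain rules.* Let $n_t=N-t$, and let $r_t$ be the conditional law of $Z_{t+1}$ given $\mathcal F_t$. In this step, sums over $i$ run over the $n_t$ unrevealed indices. Define the nonnegative quantities
$$D_t=\mathbb E\sum_{i,b}r_t(i,b)\log\frac{n_tr_t(i,b)}{\pi_t(i,b)},\qquad I_t=\mathbb E\log\frac1{\pi_t(Z_{t+1})}.$$

Expand $D$ by the chain rule in the order $h,\sigma_1,\dots,\sigma_m$. Given $\mathcal F_t$, the term for $\sigma_{t+1}$ is the divergence of the law of $(h,\sigma_{t+1})$ from the product of the posterior and the uniform law. Data processing under $(h,i)\mapsto(i,h_i)$ gives $\sum_{t<m}D_t\le D$.

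After $Z_{t+1}=(i,b)$ is observed, the posterior is supported on $\{h_i=b\}$. Its divergence from the previous posterior is thus at least $\log(1/\pi_t(i,b))$. Hence $\sum_{t<m}I_t\le I(h;Z_1,\dots,Z_m)\le L$.

For any $\mathcal F_t$-measurable function $\beta$ of $(i,b)$, the log-sum inequality and $-\log x\ge1-x$ give
$$D_t+I_t+\mathbb E\beta(Z_{t+1})\ge\frac1{n_t}\,\mathbb E\sum_i\Big[1-\sum_b\pi_t(i,b)^2e^{-\beta(i,b)}\Big].\tag{7}$$

*Step 2, posterior variance.* Let $V_t=\mathbb E\sum_{i=1}^N\pi_t(i,0)\pi_t(i,1)$. Posteriors are martingales, so for $s\le t$,
$$V_s-V_t=\mathbb E\sum_{i=1}^N(\pi_t(i,1)-\pi_s(i,1))^2,\qquad \mathbb E\sum_i\min_b\pi_t(i,b)\ge\mathcal E.$$
Set $t_0=\lceil\eta m\rceil$ and $\ell=\lfloor\eta^9m\rfloor\ge\eta^9m/2$. Taking $\beta=0$ in (7) gives $D_t+I_t\ge2V_t/N$. Summing over $t<t_0$ yields
$$V_{t_0}\le\frac{N(D+L)}{2t_0}.\tag{8}$$

*Step 3, the choice of $\beta$.* For $t_0+\ell\le t\le m-\ell$, put $s=t-\ell$ and
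$$\beta_t(i,b)=\eta^{-3}\,(1-\pi_s(i,b))(1-\pi_t(i,b)).$$
Fix $i$, and let $a=\min_b\pi_t(i,b)$ and $\Delta=|\pi_t(i,1)-\pi_s(i,1)|$.

Suppose first that $\pi_s$ is replaced by $\pi_t$ in $\beta_t$. The bracket in (7) is always at least $2a(1-a)$, and for $a\ge\eta$ it is at least $1-e^{-1/\eta}\ge1-\eta$. So for every $a$ it is at least $2(1-\eta)a$.

Restoring $\pi_s$ changes the bracket by at most $\eta^{-3}a(1-a)\Delta\le2\eta a+\eta^{-7}\Delta^2$. Therefore
$$D_t+I_t+\mathbb E\beta_t(Z_{t+1})\ge\frac{2(1-2\eta)\mathcal E-\eta^{-7}(V_s-V_t)}{n_t}.\tag{9}$$

*Step 4, the cost of $\beta_t$.* With fresh independent randomness, draw $g'$ from the posterior at time $s$ and $g$ from the posterior at time $t$. Among the $2\ell$ examples $Z_{s+1},\dots,Z_{t+\ell}$, let $K$ be the number misclassified by $g'$, and let $U$ be the number misclassified by both.

Since $g$ is consistent with $Z_1,\dots,Z_t$, all joint errors lie in the second half of this window. By exchangeability,
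$$\mathbb EU=\ell\eta^3\,\mathbb E\beta_t(Z_{t+1}),\qquad\mathbb EK=2\ell\,\mathbb E[1-\pi_s(Z_{s+1})]\le2\ell I_s.$$

Condition on $\mathcal F_s$, on $g'$ and on the unordered window. The order of the window is uniform, so a given set of $j$ of its examples lies in the second half with probability at most $2^{-j}$. Summing over the error patterns of $H$ on the $K$ examples and using (6), the conditional expectation of $2^U$ is at most $\exp(4d/\eta+\eta^4K)$. Jensen's inequality gives $\mathbb EU\le8d/\eta+2\eta^4\mathbb EK$, so
$$\mathbb E\beta_t(Z_{t+1})\le\frac{8d}{\eta^4\ell}+4\eta I_s.\tag{10}$$

*Step 5, summation.* Sum (9) over $t_0+\ell\le t\le m-\ell$. This range omits at most $2\eta m$ of the values $0,\dots,m-1$. Also $1/n_t\le2/N$ and $\sum_{t<m}1/n_t\ge\kappa-2/N$. Hence, over the range,
$$\sum_t\frac1{n_t}\ge\kappa-\frac{4\eta m+2}N\ge(1-5\eta)\kappa.$$
The differences $V_{t-\ell}-V_t$ sum to at most $\ell V_{t_0}$. By (8), their total contribution is at most $\eta^{-7}(\ell/t_0)(D+L)\le\eta(D+L)$. By (10), the terms $\mathbb E\beta_t(Z_{t+1})$ sum to at most $16d\eta^{-13}+4\eta L$. Thus
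$$2(1-2\eta)(1-5\eta)\kappa\,\mathcal E\le(1+5\eta)(D+L)+16d\eta^{-13}.$$
Dividing by $1+5\eta$ proves the lemma. ∎

### B.2 A fractional predictor

**Lemma 5.** *Let $d\le m\le u$. For every prior there is a prediction $y$ with coordinates in $[0,1]$ such that, with the norm taken over the test indices,*
$$\mathbb E\exp\big(2(1-13\eta)\kappa\|h-y\|\big)\le(m/d)^d\exp(17d\eta^{-13}).$$

**Proof.** Let $\theta=2(1-12\eta)\kappa$. On observing the cell $F\in\Pi(S)$, choose $y\in[0,1]^N$ to minimize $\sum_{h\in F}\mu(h)e^{\theta\|h-y\|}$. Let $Q$ be proportional to $e^{\theta\|h-y\|}Q_0$. This law is exchangeable in the indices.

For binary $h$, the loss $\|h-y\|$ is affine in $y$. The first-order condition therefore says that $y$ minimizes the posterior expected loss under $Q$, so $\mathbb E_Q\|h-y\|=\mathcal E$. By Lemma 4,
$$\log\mathbb E_{Q_0}e^{\theta\|h-y\|}=\theta\mathcal E-D\le L+16d\eta^{-13}.$$

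It remains to remove the dependence of $L$ on $u$. Let $u'=\min\{u,\lceil m/\eta\rceil\}\ge m$ and $\kappa'=\log(1+m/u')$. For a uniform $u'$-subset $T$ of the test indices, run the above predictor on the population $S\cup T$ with the projected prior, obtaining $y^T$. Given $S\cup T$, the set $S$ is uniform. On this smaller population, Sauer's lemma gives
$$L\le d\log\frac{2em}{\eta d}\le d\log(m/d)+d\eta^{-13}.$$

Now predict $y_i=\mathbb E_T[y_i^T\mid i\in T]$ at each test index. Since the loss is affine,
$$\frac{u'}u\|h-y\|=\mathbb E_T\sum_{i\in T}|h_i-y_i^T|.$$
Jensen's inequality gives the claimed bound with the coefficient $2(1-12\eta)\kappa'u'/u$ in the exponent. Finally, $\kappa'u'\ge(1-\eta)\kappa u$: either $u'=u$, or $\kappa'u'\ge(1-\eta/2)m$ while $\kappa u\le m$. ∎

### B.3 Proof of Theorem 3

We first show that
$$\mathcal M_k^{\mathrm I^\circ}(\mathcal H)\le(m/d)^d\exp\big(-2(1-16\eta)\kappa k+17d\eta^{-13}\big).$$
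Let $k'=k/(1+3\eta)$. If $k'\le4d\eta^{-4}$, the right side exceeds one, so assume otherwise.

We round the prediction $y$ of Lemma 5 so that every $h\in H$ with $\|h-y\|\le k'$ incurs fewer than $k$ mistakes. If there is no such $h$, any rounding will do. Otherwise, the set $A$ of test indices with $\eta\le y_i\le1-\eta$ has size at most $k'/\eta$.

Outside $A$, round to the nearest label. This multiplies each loss by at most $1/(1-\eta)$. On $A$, round independently and without bias. By Hoeffding's inequality, the loss against a fixed pattern on $A$ grows by $\eta k'$ or more with probability at most $e^{-2\eta^3k'}$. By (6), there are at most $e^{4d/\eta+\eta^3k'}<e^{2\eta^3k'}$ patterns, so some rounding works for all of them.

This rounding makes fewer than $k'/(1-\eta)+\eta k'\le k$ mistakes whenever $\|h-y\|\le k'$. It defines a classifier because the inputs are distinct. Lemma 5 and Markov's inequality now give the displayed bound.

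To finish, take $\eta=(d/(\kappa k))^{1/14}$. If this is at least $1/16$, the bound in Theorem 3 exceeds one and there is nothing to prove. ∎

## Appendix C. Proof of Theorem 1

The last sentence of the theorem follows from Lemma 6(a), since $u\kappa\asymp m$ for $u\ge m$.

For the upper bounds, fix $\alpha\in(0,1)$. By Theorem 2 and Lemma 6(e), the failure probability at $(1+\alpha)k_1$ is eventually at most $\delta$. If $u\ge m$, then $\kappa k_2/d\to\infty$. For distinct inputs, Theorem 3 then bounds the failure probability at $(1+\alpha)k_2$ by $\delta\exp(-(2\alpha-o(1))\kappa k_2)$. Together with (1), these give all the upper bounds.

For the lower bounds we may pass to subsequences, so assume that $q$, $\tau/d$ and $\tau/k_1$ converge, possibly to infinity. For every small fixed $\alpha>0$, we show that failure probability above $\delta$ can eventually be forced at $k=(1-\alpha)k_1$. The one exception is the first part of C.3, which uses $k=(1-\alpha)\min\{k_1,k_2\}$. The constant $\eta\in(0,1/10)$ is chosen sufficiently small after $\alpha$. Note that $d/m=k_0/u\to0$.

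### C.1 A class of nearly disjoint sets

Assume $\lim q>0$. Put
$$v=k+d,\qquad R=\Big\lfloor\frac N{(1+2\eta)v}\Big\rfloor,\qquad n=\lceil20d/\eta^2\rceil,\qquad s=\lfloor(1+3\eta)v\rfloor.$$
Then $v\to\infty$, $R\to\infty$ and $s/u\to0$.

The greedy Gilbert–Varshamov construction gives a code $C\subseteq[R]^n$ whose distinct words agree in fewer than $d$ positions. Each chosen word excludes at most $\binom ndR^{n-d}$ words, so
$$|C|\ge R^d\Big/\binom nd\ge(c_\eta R)^d$$
for a constant $c_\eta>0$.

Let the inputs be uniform on $[n]\times[R]\times[0,1]$, and call the sets $\{(j,a)\}\times[0,1]$ *cells*. For $c\in C$, let $h_c$ be the indicator of the $n$ cells indexed by $(j,c_j)$. This class has VC dimension at most $d$. Indeed, $d+1$ shattered points would lie in distinct cells, and two distinct hypotheses would share $d$ of those cells.

We draw the $N$ inputs first and then split them at random. Call $c$ *good* if:

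- the support of $h_c$ contains between $(1+\eta)v$ and $s$ of the $N$ inputs; and
- any $d$ of its cells together contain at most $d+\eta v$ inputs.

Each word is eventually good with probability at least $3/4$. The first condition holds with probability tending to one, because the count is binomial with mean $N/R\sim(1+2\eta)v$. For the second, let $N_1,\dots,N_n$ be the cell counts and $\Sigma=\sum_jN_j(N_j-1)$. By Cauchy–Schwarz, any $d$ cells contain at most $d+\sqrt{d\Sigma}$ inputs. Since $\mathbb E\Sigma\le4v^2/n$, Markov's inequality gives $\mathbb P\{\sqrt{d\Sigma}>\eta v\}\le1/5$.

The supports of two good words share at most $d+\eta v$ inputs. Hence the two hypotheses disagree on at least $2k$ inputs, and the supports of three good words cover at least $3k$ inputs. In particular:

(∗) *Among good words giving the same training labels, a fixed classifier makes fewer than $k$ test mistakes against at most one.*

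Whenever this class is used below, the target is uniform on $C$.

### C.2 The case $\lim q>0$ and $\tau=O(d)$

Here $d\to\infty$. Lemma 6(a) gives $pk\asymp d$, so $R\asymp m/d$. Let $a=\lfloor(1-\eta)d\rfloor$, and let $\xi_s$ be the number of training indices in a fixed set of size $s$. With probability at least $\frac34\mathbb P\{\xi_s\le a\}$, the target is good and has at most $a$ positive training examples.

Fix the inputs, the split and the learner's randomness. There are at most $(em/a)^a$ training label vectors with at most $a$ ones. By (∗), each accounts for at most one good target on which the learner succeeds. Moreover,
$$(em/a)^a/|C|\le e^{O(d)}(m/d)^{-\eta d}=o(\delta).$$
Therefore
$$\mathcal M_k^{\mathrm{II}^\circ}\ge\tfrac34\,\mathbb P\{\xi_s\le a\}-o(\delta).$$

If $\tau=o(d)$, Lemma 6(c) gives $k_1\sim k_0$. For small $\eta$,
$$\mathbb E\xi_s=ps\le(1+3\eta)(1-\alpha q+o(1))d\le(1-2\eta)d.$$
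The variance is at most the mean, so $\mathbb P\{\xi_s\le a\}\to1$. The failure probability eventually exceeds $1/2\ge\delta$.

Suppose instead that $\tau\asymp d$. Since $J'\le\kappa$, we have $\tau\le\kappa(k_1-k_0)$. Thus $k_0/k_1$ is bounded away from one, and $k\ge k_0$ for small $\alpha$. Lemma 7 and Stirling's formula give $\mathbb P\{\xi_s=a\}\ge\exp(-\Psi(s-a,a)-o(d))$, where
$$\Psi(x,z)=x\log\frac x{(x+z)q}+z\log\frac z{(x+z)p}.$$
By convexity of $J$, we have $\Psi(k,d)=J(k)\le(1-\alpha)\tau$. On the segment from $(k,d)$ to $(s-a,a)$,
$$\partial_x\Psi=\kappa-\log(1+z/x)=O(p),\qquad\partial_z\Psi=\log\frac z{(x+z)p}=O(1).$$
The two coordinates change by $O(\eta d/p)$ and $O(\eta d)$, and all these implied constants are independent of $\eta$. Hence $\Psi(s-a,a)\le(1-\alpha+O(\eta))\tau$. For small $\eta$, the failure probability again exceeds $\delta$.

By (1), this proves every lower bound in the present case.

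### C.3 The case $u\ge m$ and $\tau/d\to\infty$

Put $x=\kappa k$. By Lemma 6(b), $\kappa k_1\sim\tau$. For either choice of $k$, we thus have $x\asymp\tau$, $d=o(k)$ and $R\asymp m/x$. By Lemma 7, for $j\in\{1,2\}$, a set of at most $js$ indices is eventually missed by the training set with probability at least $e^{-j(1+4\eta)x}$.

**Distinct inputs.** Let $k=(1-\alpha)\min\{k_1,k_2\}$. With probability at least $1/2$, at least half of the words are good. Fix such inputs, and let $g+1$ be the number of good words. Since $|C|\to\infty$ and $d\log(x/d)=o(x)$,
$$\log g\ge d\log(m/d)-o(x).$$
For a good word $c$, let $U_c$ count the other good words $c'$ such that the training set misses the supports of both $h_c$ and $h_{c'}$. The size bounds in C.1 and Lemma 7 give
$$\mathbb EU_c\ge ge^{-2(1+4\eta)x},\qquad\mathbb EU_c^2\le ge^{-2x}+g^2e^{-3x}.$$
By Cauchy–Schwarz,
$$\mathbb P\{U_c>0\}\ge\tfrac12e^{-16\eta x}\min\{ge^{-2x},e^{-x}\}.$$
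For any split, the number of good words with $U_c>0$ is either zero or at least two, and they all give the same training labels. By (∗), the learner fails on at least half of them. Averaging over the target and the inputs gives
$$\mathcal M_k^{\mathrm{II}^\circ}\ge\tfrac1{16}\exp\big(-16\eta x-\max\{x,\ 2x-d\log(m/d)\}-o(x)\big).$$
By the choice of $k$, the maximum is at most $(1-\alpha+o(1))\tau$. The bound therefore exceeds $\delta$ for small $\eta$.

**Arbitrary inputs.** Let $k=(1-\alpha)k_1$. Use two hypotheses as in Theorem 2. Give their point of disagreement probability $1/R$, and put the remaining mass on their point of agreement. With probability tending to one, the first point occurs between $k$ and $s$ times. As in A.2, this gives $\mathcal M_k^{\mathrm{II}}\ge\frac14e^{-(1+4\eta)x}>\delta$.

**Supervised learners.** Let $k=(1-\alpha)k_1$, and use the block class of Section 4.2. Choose the target block uniformly among the first $B$ blocks. Each input is uniform on the target block with probability $1/R$, and otherwise uniform on the other $B-1$ blocks.

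With probability at least $\frac12e^{-(1+4\eta)x}$, there are between $(1+\eta)k$ and $s$ positive examples, all in the test set. Condition on such a label sequence. At a total variation cost of at most $N/B$, replace the negative inputs by uniform draws from all $B$ blocks. The supervised classifier is now independent of the target block and of the test inputs. Let $b$ be the fraction, by measure, of the $B$ blocks that it labels positive.

- If $b\le\eta/4$, Markov's inequality shows that with probability at least $1/2$ it recognizes at most a fraction $\eta/2$ of the positives. It then makes at least $(1-\eta/2)(1+\eta)k\ge k$ mistakes.
- If $b>\eta/4$, its mistakes on the negatives dominate $\mathrm{Bin}(u-s,\eta/4)$. This exceeds $k=o(u)$ with probability tending to one.

Letting $B\to\infty$ gives $\mathcal M_k^{\mathrm{SL}^\circ}\ge\frac14e^{-(1+4\eta)x}>\delta$.

### C.4 The remaining cases for TLSI

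If $\tau/d\to\infty$, or if $q\to0$ and $d=O(\tau)$, then $\kappa k_1\sim\tau\to\infty$ by Lemma 6(b). The lower bound of Theorem 2 is then $\exp(-(1-\alpha+o(1))\tau)>\delta$.

Only the case $q\to0$, $\tau=o(d)$ remains. Here $k_1=o(d)$ by Lemma 6(d). Take the class of all subsets of size at most $d$ of an $N$-point population. Draw the labels independently, each positive with probability $\rho=(1-\eta)d/N\to0$.

By Chernoff's bound, these labels fail to be realizable with probability $e^{-\Omega(d)}=o(\delta)$. Extend the learner arbitrarily to nonrealizable labels. Its number of mistakes stochastically dominates $\mathrm{Bin}(u,\rho)$, whose mean is $\lambda\sim(1-\eta)k_0$. Hence
$$\mathcal M_k^{\mathrm I}\ge\mathbb P\{\mathrm{Bin}(u,\rho)\ge k\}-o(\delta).$$

If $\tau=o(k_1)$, then $k_0\sim k_1\to\infty$ by Lemma 6(c). The binomial probability tends to one for $\eta<\alpha$.

Otherwise $k_1=O(\tau)$. Since $\tau\le k_1\log(k_1/k_0)$, we have $k\ge k_0$ for small $\alpha$. Let $K=\lceil k\rceil$. Because $K=o(d)$, we have $J(K)=K\log(K/k_0)-K+k_0+o(K)$. Stirling's formula gives
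$$-\log\mathbb P\{\mathrm{Bin}(u,\rho)=K\}\le K\log\frac K\lambda-K+\lambda+o(K)\le J(K)+O(\eta K)\le(1-\alpha+O(\eta))\tau.$$
For small $\eta$ the failure probability exceeds $\delta$. This completes the proof of Theorem 1. ∎

## Appendix D. Auxiliary results

**Lemma 6.** *Along any sequence of parameters:*

- *(a) if $q$ is bounded away from zero, then $\kappa k_1\asymp d+\tau$;*
- *(b) if $\tau/d\to\infty$, or if $q\to0$ and $d=O(\tau)$, then $\kappa k_1\sim\tau$;*
- *(c) if $\tau=o(\min\{k_1,d\})$, then $k_1\sim k_0$;*
- *(d) if $q\to0$ and $\tau=O(d)$, then $k_1=o(d)$;*
- *(e) under (2), $J((1+\alpha)k_1)-\tau\to\infty$ for each fixed $\alpha\in(0,1)$.*

**Proof.** For $k>k_0$, we have $J'(k)=\kappa-\log(1+d/k)$ and $J''(k)=d/(k(k+d))$. Also $J(k_0)=J'(k_0)=0$, so $J$ is convex on $[0,\infty)$. Direct calculation gives
$$0\le\kappa k-J(k)=k\log(1+d/k)+d\log(p+pk/d)\qquad(k\ge k_0).\tag{11}$$
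With $x=\kappa k_1$, this implies $\tau\le x\le\tau+d+d\log(1+x/d)$. Together with $x\ge pk_0=qd$, that proves (a) and the first case of (b).

The right side of (11) is also at most $\min\{d,\sqrt{kd}\}+k$. If $q\to0$, then $\kappa\to\infty$ and $k_1=o(x)$. The bound $\sqrt{kd}+k$ then gives the second case of (b), and the bound $d+k$ gives (d).

Taylor's formula gives $\tau\ge\frac14(1-k_0/k_1)^2\min\{k_1,d\}$, proving (c). Finally, convexity and Taylor's formula give
$$J((1+\alpha)k_1)-\tau\ge\max\Big\{\alpha\tau,\ \frac{\alpha^2}{12}\min\{k_1,d\}\Big\},$$
proving (e). ∎

**Lemma 7.** *Let $\xi_s$ be the number of elements of a uniform $m$-subset of $[N]$ that lie in a fixed set of size $s$. Then $\mathbb P\{\xi_s=0\}\le e^{-\kappa s}$. If $0\le a\le s<u$ and $a<m$, then*
$$\mathbb P\{\xi_s=a\}\ge\binom sa\,p^a\Big(1-\frac am\Big)^a\exp\Big(-\frac{\kappa(s-a)}{1-s/u}\Big).$$

**Proof.** The first claim is trivial for $s>u$. Otherwise, write
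$$\mathbb P\{\xi_s=a\}=\binom sa\prod_{j=0}^{s-a-1}\frac{u-j}{N-j}\ \prod_{j=0}^{a-1}\frac{m-j}{N-s+a-j}.$$
Each factor of the first product is at most $q$, which gives the first claim. For $s<u$, the negative logarithm of such a factor is $\log(1+m/(u-j))$, and this is at most $\kappa/(1-s/u)$ by concavity of the logarithm. Each factor of the second product is at least $(m-a)/N$. ∎
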